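# The Range and the Tightness of Poisson-Charlier Bounds on Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës, Johnson and Kontoyiannis conjectured that the information divergence from $\mathrm{Po}(\lambda)$ is at least half the square of any negative Poisson-Charlier moment. We show that this fails in every order $k\ge3$, by an arbitrarily large factor when $\lambda/k$ is small. If the moments of order below $k$ agree with those of $\mathrm{Po}(\lambda)$, we prove the inequality for $\lambda\le ak$, where $a$ is a small absolute constant. For odd $k\ge3$ this range is optimal up to the value of $a$. For summands whose first non-Poisson moment is finite, we then determine the rate in the Law of Thin Numbers and give a necessary and sufficient tail condition for it to equal the moment lower bound. The condition holds for ultra log-concave distributions, which proves a second conjecture of the same authors.

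## I. Introduction and preliminaries

The Law of Thin Numbers is a form of Poisson convergence in which thinning plays the part that scaling plays in the Central Limit Theorem [2], [3]. The thinning $\alpha\circ X$ is binomial with parameters $(X,\alpha)$ given $X$. For independent copies $X_1,X_2,\dots$ of a variable $X$ on $\mathbb N_0$ with mean $\lambda>0$, put
$$S_n=\frac1n\circ\sum_{j=1}^nX_j,\qquad D_n=D(S_n\Vert\mathrm{Po}(\lambda)).$$
Harremoës, Johnson and Kontoyiannis [1] bounded $D_n$ from below in terms of a single moment. We ask when these bounds hold for every $n$, and when they give the true rate.

We write $q(x)=e^{-\lambda}\lambda^x/x!$ and $\langle f,g\rangle=\sum fgq$, with norm $\Vert\cdot\Vert$. The monic and the normalized Poisson-Charlier polynomials are
$$\pi_k(x)=\sum_{j=0}^k\binom kj(-\lambda)^{k-j}x^{\underline j},\qquad C_k=\frac{\pi_k}{\sqrt{H_k}},\qquad H_k=k!\lambda^k,$$
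where $x^{\underline j}$ is the falling factorial.

**Definition 1.** Let $\kappa\ge2$. A variable $X$ on $\mathbb N_0$ has *order* $\kappa$ if $\mathrm E[X^\kappa]<\infty$, $\mathrm E[C_j(X)]=0$ for $1\le j<\kappa$, and $c=\mathrm E[C_\kappa(X)]\ne0$.

In this case $S_n$ also has order $\kappa$, and $\mathrm E[C_\kappa(S_n)]=cn^{1-\kappa}$ [1, Prop. 11].

Conjecture 17 of [1] states that every $X$ on $\mathbb N_0$ satisfies
$$D(X\Vert\mathrm{Po}(\lambda))\ge\tfrac12\mathrm E[C_k(X)]^2\quad\text{if }\mathrm E[C_k(X)]\le0.\tag{1}$$
It is proved there for $k\le2$, and for general $k$ when the moment is sufficiently close to zero. For $X$ of order $\kappa$ with $c<0$, this gives
$$n^{2\kappa-2}D_n\ge c^2/2\tag{2}$$
for all $n$ beyond an unspecified $n_0$. Our first result gives a range in which $n_0=1$ in every order.

**Theorem 2.** *There is an absolute constant $a>0$ such that, if $X$ has order $\kappa$, $c<0$ and $\lambda\le a\kappa$, then (2) holds for all $n\ge1$.*

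The proof gives $a=10^{-11}$, which we have not tried to optimize. Neither the condition on the lower moments nor the condition on $\lambda$ can be dropped.

**Theorem 3.**

1. *For every $\varepsilon>0$ there is $s_0>0$ such that, for all $k\ge3$ and $\lambda\le s_0k$, some constant variable $X$ has $\mathrm E[C_k(X)]<0$ and $D(X\Vert\mathrm{Po}(\lambda))\le\varepsilon\,\mathrm E[C_k(X)]^2$.*
2. *There is an absolute constant $A$ such that, for all odd $\kappa\ge3$ and $\lambda\ge A\kappa$, some $X$ of order $\kappa$ has $c<0$ and $D(X\Vert\mathrm{Po}(\lambda))\le24(\kappa/\lambda)^{1/2}c^2$.*

Thus (1) holds for all $\lambda$ only in the two orders treated in [1]. With matched lower moments and odd $\kappa$, the first failure occurs at an intensity of order $\kappa$. We do not know whether (2) holds for all $n$ and $\lambda$ when $\kappa\ge4$ is even and $c<0$.

Our last result settles when the bound is asymptotically tight.

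**Theorem 4.** *Let $\lambda>0$ and let $X$ have order $\kappa$, with $c$ of either sign.*

1. *We have $\liminf n^{2\kappa-2}D_n\ge c^2/2$.*
2. *We have $n^{2\kappa-2}D_n\to c^2/2$ if and only if*
$$\Pr(X>x)=o\left(\frac{(\ln x)^{2\kappa-2}}{(x\ln\ln x)^{2\kappa-1}}\right),\qquad x\to\infty.\tag{3}$$
3. *If $\Pr(X>x)$ is regularly varying with index $-\alpha$, then*
$$D_n\sim\frac{c^2}{2n^{2\kappa-2}}+\frac{n\ln n}{(\alpha-1)^\alpha}\Pr\left(X>\frac{n\ln n}{\ln\ln n}\right).$$

Part 1 is in [1], under the additional assumption $\mathrm E[X^{\kappa+1}]<\infty$ when $c>0$.

**Corollary 5.** *Let $X$ have order $\kappa$. Then $n^{2\kappa-2}D_n\to c^2/2$ if $\mathrm E[X^{2\kappa-1}]<\infty$, and in particular if $X$ is ultra log-concave. On the other hand, for every $\lambda>0$, $\kappa\ge2$ and $\kappa<\alpha<2\kappa-1$, there are variables of order $\kappa$, with $c$ of either sign, such that*
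$$D_n\sim\mathrm{const}\cdot\frac{(\ln\ln n)^\alpha}{(n\ln n)^{\alpha-1}}.$$

*Proof.* The moment condition implies (3), and ultra log-concave distributions have all moments. For the examples, add $\varepsilon x^{-\alpha-1}$ to $q(x)$ for $x>\kappa$. Then change the masses at $0,\dots,\kappa$ by $O(\varepsilon)$ so as to restore the moments of order $0,\dots,\kappa-1$ and make $c=\pm\varepsilon$. This is a Vandermonde system, and for small $\varepsilon$ the masses stay positive. Part 3 applies. ∎

The ultra log-concave case was conjectured in [1, Sec. VI]. The exact rate was known for binomial distributions [4]. In [2] it was shown that $D_n=O(1/n)$ when the variance is finite, and that $\limsup n^2D_n\le2c^2$ for ultra bounded variables of order 2. Kavvadias [5] recently obtained the latter estimate by a stochastic method that does not rely on ultra boundedness. A binomial analogue of the case $k=2$ of (1) is studied in [6].

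For the Central Limit Theorem, expansions under moment conditions and heavy-tailed examples of slow convergence are due to Bobkov, Chistyakov and Götze [7]. Their work is the model for the question answered by Theorem 4. The freedom to adjust the lower order terms of a test polynomial, which we use for Theorem 2, is also used in the Gaussian bounds of [8]. Those bounds involve higher moments as well.

Section II collects the estimates on truncated Poisson distributions that lead to Theorem 2 in Section III. Section IV contains the counterexamples, and Section V treats the rate of convergence. Three longer calculations are given in the appendix.

## II. Moment calculations

Fix $k\ge2$, write $H=H_k$, and put $\langle f,g\rangle_N=\sum_{x\le N}fgq$. For $j\le N+1$, let $\pi_{j,N}$ be the monic polynomial of degree $j$ that is orthogonal under $\langle\cdot,\cdot\rangle_N$ to all polynomials of lower degree. In particular $\pi_{N+1,N}=x^{\underline{N+1}}$. For $N\ge k-1$ put
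$$p_N=\pi_{k,N},\quad h_N=\langle p_N,p_N\rangle_N,\quad T_N=H-h_N,\quad m_N=\langle p_N,1\rangle=\sum_{x>N}p_N(x)q(x).$$
We also put $p_\infty=\pi_k$ and $h_\infty=H$, and $h_N=0$, $T_N=H$ for all $N<k$.

In every case $h_N$ is the minimum of $\langle p,p\rangle_N$ over monic $p$ of degree $k$. Hence $h_N$ is non-decreasing, and
$$p_N(x)^2q(x)\le h_N-h_{x-1}\le\min(h_N,T_{x-1}),\qquad0\le x\le N.\tag{4}$$

For $j\le N\le\infty$ the zeros of $\pi_{j,N}$ are simple and lie in $(0,N)$, and there is an integer strictly between any two of them [9, Thms. 3.3.1 and 3.41.2]. So the $i$th zero is at least $i-1$. Comparing factors gives
$$\frac{p_N(N+1)}{p_N(N)}\ge\frac{N+1}{N+1-k},\qquad k\le N<\infty.\tag{5}$$

The next lemma bounds the part $m_N$ of the mean that lies beyond $N$ in terms of the amount $T_N$ by which truncation lowers the squared norm.

**Lemma 6.** *For $N\ge k-1$,*
$$m_N\,p_N(N+1)\le T_N,\qquad m_N^2h_N\le\frac\lambda k\,q(N)HT_N.\tag{6}$$
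*For $N\ge k$ there is $\rho_N\in[h_N/H,1]$ such that*
$$p_N(N)=\rho_Np_{N-1}(N),\qquad h_N-h_{N-1}=q(N)p_N(N)p_{N-1}(N).\tag{7}$$

The proof, given in the appendix, uses the summation by parts that is standard for discrete semiclassical weights [10], [11].

**Lemma 7.** *Let $\lambda\le k/36$ and $L=\lceil k-1+\lambda+4\sqrt{(k+1)\lambda}\,\rceil$, so that $k\le L\le k+6\sqrt{k\lambda}\le2k$. Then*

1. *$T_{x-1}\le73\,T_x$ for $0\le x\le L-1$;*
2. *$\pi_k>0$ on $[L,\infty)$, $\;T_{L-1}\le2\sum_{x\ge L}\pi_k^2q$, and $h_L\ge H/2$.*

*Proof.* 1. We may assume $T_x<H/2$. Then $x\ge k$ and $\rho_x\ge1/2$, so (7) gives $T_{x-1}-T_x\le2q(x)p_x(x)^2$. By (6) and (5),
$$T_x\ge q(x+1)p_x(x+1)^2\ge\frac{\lambda(x+1)}{(x+1-k)^2}\,q(x)p_x(x)^2\ge\frac{q(x)p_x(x)^2}{36}.$$

2\. We use the recurrence
$$xC_j=\sqrt{(j+1)\lambda}\,C_{j+1}+(j+\lambda)C_j+\sqrt{j\lambda}\,C_{j-1}.\tag{8}$$
The zeros of $\pi_k$ are the eigenvalues of the corresponding $k\times k$ matrix. They are therefore at most $k-1+\lambda+2\sqrt{k\lambda}<L$.

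We claim that
$$\sum_{x\ge y}g^2q\le\tfrac14\Vert g\Vert^2\quad\text{if }\deg g\le j\le k\text{ and }y\ge j+\lambda+4\sqrt{(k+1)\lambda}.\tag{9}$$
The argument is that of Davis and Kahan [12]. Let $g$ maximize $s=\Vert g1_{x\ge y}\Vert$ among unit vectors of degree at most $j$. Then the projection of $v=g1_{x\ge y}$ on these polynomials is $s^2g$. Separating the diagonal and off-diagonal terms of (8), we get
$$ys^2\le\langle v,xg\rangle\le(j+\lambda)s^2+2s\sqrt{(k+1)\lambda},$$
so $s\le1/2$.

For $y\ge L$ and $\deg g<k$, inequality (9) gives
$$\sum_{x<y}(\pi_k+g)^2q\ge H+\Vert g\Vert^2-2\sum_{x\ge y}\pi_k^2q-\tfrac12\Vert g\Vert^2.$$
Hence $T_{y-1}\le2\sum_{x\ge y}\pi_k^2q$. For $y=L+1$ the right side is at most $H/2$, by (9) with $j=k$. ∎

## III. Lower bounds

Put $\psi(y)=e^{-y}-1+y$. Summing the inequality $r\ln r-r+1\ge-ry+1-e^{-y}$ gives the usual variational bound
$$D(X\Vert\mathrm{Po}(\lambda))\ge\langle f,1\rangle-\mathrm E[f(X)]-\sum\psi(f)q.\tag{10}$$
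The method of [1] amounts to taking $f$ to be a multiple of $\pi_k$ plus a constant. For $k\ge3$ the negative values of $\pi_k$ can make the last sum too large. We use $p_N$ instead, with $N$ depending on the size of the moment.

**Proposition 8.** *Let $a=10^{-11}$, $\lambda\le ak$ and $t>0$. Then there is $N\in\{k-1,\dots,L-1,\infty\}$ such that $\sum\psi(tp_N)q\le t^2H/2$.*

*Proof.* Put $G(y)=y^2/2-\psi(y)$. Taylor's formula and the fact that $\psi(y)/y^2$ decreases give
$$G(y)\ge\tfrac18y^2\min(y,1)\quad(y\ge0),\qquad G(y)\ge-|y|^3\quad(|y|\le1).$$

Call a finite $N\ge k-1$ *admissible* if $4m_N\le tT_N$. For such $N$ put $f=tp_N$. Since $\psi(y)\le y$ for $y\ge0$, the points $x>N$ contribute at most $tm_N\le t^2T_N/4$ to $\sum\psi(f)q$. Hence
$$\frac{t^2H}2-\sum\psi(f)q\ge\frac{t^2T_N}4+\sum_{x\le N}G(f)q.\tag{11}$$
This also holds for $N=\infty$, with $T_\infty=0$. We must make the right side non-negative.

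If $k-1$ is admissible we are done, because $p_{k-1}$ vanishes on $\{0,\dots,k-1\}$. Otherwise let $N=u$ be the least admissible integer in $[k,L-1]$. If there is none, let $u=L$ and $N=\infty$. In both cases $u-1$ is not admissible, and $f=tp_N$ is non-negative on $[u,\infty)$. Put
$$R=t^2\min(h_u,T_{u-1}),\qquad y=\sqrt{R/q(u)}.$$

**Step 1: $y\le9$.** We have $tT_{u-1}<4m_{u-1}$. The first inequality in (6) gives $tp_{u-1}(u)<4$, and then (7) gives $t^2(h_u-h_{u-1})\le16q(u)$. The second inequality in (6), with $\lambda q(u-1)=uq(u)\le2kq(u)$, gives
$$t^2T_{u-1}h_{u-1}\le32Hq(u).$$
One of $T_{u-1}$ and $h_{u-1}$ is at least $H/2$, so the other is at most $64q(u)/t^2$. Therefore $R\le80q(u)$.

**Step 2: the points below $u$.** Let $x=u-j$ with $1\le j\le u$. Lemma 7 gives $h_N\le2h_u$ and $T_{x-1}\le73^jT_{u-1}$. So $f(x)^2q(x)\le73^jR$ by (4). Since $u^{\underline j}\ge(u/e)^j$, we also have $q(u)/q(x)\le(ea)^j$. It follows that $|f(x)|\le y(73ea)^{j/2}\le1$, and
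$$\sum_{x<u}G(f)q\ge-Ry\sum_{j\ge1}(73^3ea)^{j/2}\ge-\frac{Ry}{288}.$$

**Step 3: the remaining terms of (11).** We show that their sum is at least $Ry/288$.

*Case 1: $N=u$ and $T_u\ge T_{u-1}/2$.* Here $t^2T_N/4\ge R/8\ge Ry/72$.

*Case 2: $N=u$ and $T_u<T_{u-1}/2$.* Here $\rho_u\ge h_u/H\ge1/2$, and (7) gives
$$f(u)^2q(u)=\rho_ut^2(T_{u-1}-T_u)\ge R/4.$$
In particular $f(u)\ge y/2$.

*Case 3: $N=\infty$.* Lemma 7 gives $\sum_{x\ge u}f^2q\ge R/2$. Since $\sum_{x\ge u}q\le2q(u)$, the points where $f<y/3$ contribute at most $2R/9$ to this sum.

In Cases 2 and 3, the points of $[u,N]$ where $f\ge y/3$ therefore contribute at least $R/4$ to $\sum f^2q$. They contribute at least $(R/32)\min(y/3,1)\ge Ry/288$ to $\sum G(f)q$. ∎

*Proof of Theorem 2.* Take $k=\kappa$, $t=|c|/\sqrt H$, and $f=tp_N$ from Proposition 8. The lower moments of $X$ are those of $\mathrm{Po}(\lambda)$, so $\langle f,1\rangle-\mathrm E[f(X)]=-tc\sqrt H=c^2$. Now (10) gives $D_1\ge c^2-c^2/2$. Applying this to $S_n$ gives (2). ∎

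## IV. Counterexamples

A small instance of the failure of (1) is $\lambda=1$, $k=4$, $X\equiv5$. Here $\pi_4(5)=-19$, so the right side of (1) is $361/48>7.5$. The divergence is $1+\ln120<5.8$.

From now on we write $\varphi(u)=(1+u)\ln(1+u)-u$, so that $D(P\Vert\mathrm{Po}(\lambda))=\sum q\,\varphi(P/q-1)$. We have $\varphi(u)\le u^2$ for $u\ge-1$, and $\varphi(u)\le u\ln(1+u)$ for $u\ge0$.

*Proof of Theorem 3.* 1. Let $s=\lambda/k\le1/22$ and $g(x)=x^{\underline{k-1}}(2k-1-x)$. Then $\langle\pi_k,g\rangle=-H$. For $x\ge2k$ the location of the zeros gives $0<\pi_k(x)\le x^{\underline k}\le k!\,2^x$. We also have $|g(x)|q(x)\le x^{\underline k}q(x)=\lambda^kq(x-k)$. Thus
$$\sum_{x\ge2k}\pi_k|g|q\le H2^k\sum_{i\ge k}\frac{(2\lambda)^i}{i!}\le2H(4es)^k\le\frac H2.$$
Hence $\sum_{x<2k}\pi_kgq\le-H/2$. On this range $g\ge0$, and $\sum_{x<2k}gq\le k\lambda^{k-1}$. So some $x<2k$ has $\pi_k(x)\le-H/(2k\lambda^{k-1})$. At this point
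$$C_k(x)^2\ge\frac{k!\,\lambda^{2-k}}{4k^2}\ge\frac{s^{2-k}}{4e^k},\qquad\ln\frac1{q(x)}\le3k\ln\frac2s.$$
For $X\equiv x$, the ratio of the divergence to $C_k(x)^2$ is at most
$$12ke^ks^{k-2}\ln(2/s)\le36e^3s\ln(2/s),$$
which tends to zero with $s$.

2\. We add mass at $0$, where $C_\kappa$ is large and negative, and restore the lower moments near $\lambda$. Write $k=\kappa$ and $\Lambda=\sqrt{\lambda/k}$, and assume that $\Lambda$ exceeds a large absolute constant. Put
$$M=-C_k(0)=\sqrt{\lambda^k/k!}\ge\Lambda^k,\qquad I=\{x:|x-\lambda|\le6\sqrt{k\lambda}\}\subset(0,2\lambda).$$

If $\deg g<k$, then $\Vert(x-\lambda)g\Vert\le3\sqrt{k\lambda}\,\Vert g\Vert$ by (8), so $\sum_Ig^2q\ge\frac34\Vert g\Vert^2$. Hence there is a polynomial $v$ of degree less than $k$ with $\sum_Ivgq=g(0)$ for all such $g$. Taking $g=v$ gives
$$\tfrac34\Vert v\Vert^2\le v(0)\le\Vert v\Vert\Big(\sum_{j<k}\frac{\lambda^j}{j!}\Big)^{1/2},$$
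so $\Vert v\Vert\le2M/\Lambda$.

For $x\in I$ and complex $z$ with $|z|=1/\Lambda$, the generating function satisfies
$$\Big|\sum_j\pi_j(x)\frac{z^j}{j!}\Big|=|e^{-\lambda z}(1+z)^x|\le e^{|x-\lambda||z|+x|z|^2/2}\le e^{7k}.$$
Cauchy's estimate gives $|C_j(x)|\le e^{7k}$ for $j<k$. Therefore $|v|\le\sqrt k\,e^{7k}\Vert v\Vert$ on $I$.

Put $\varepsilon=\lambda\Lambda/M^2\le1$. On $I$ we have $\varepsilon|v|\le2k^{3/2}e^{7k}\Lambda^{2-k}\le1$, because $k-2\ge k/3$. So
$$P=q-\varepsilon v1_Iq+\varepsilon\delta_0$$
is a probability distribution whose moments of order below $k$ are those of $q$. It has $c\le-\varepsilon M+\varepsilon\Vert v\Vert\le-\varepsilon M/2$, and
$$D(P\Vert\mathrm{Po}(\lambda))\le\varepsilon^2\Vert v\Vert^2+\varepsilon\ln(1+e^\lambda)\le\frac{4\varepsilon^2M^2}{\Lambda^2}+2\varepsilon\lambda\le\frac{24c^2}\Lambda.\qquad∎$$

Since $D_n\le D_1$ [3], the second example violates (2) whenever $n^{2\kappa-2}<\Lambda/48$. For odd $\kappa$, the index $n_0$ in [1] therefore cannot be chosen independently of $\lambda$ and $X$.

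## V. Asymptotic tightness

In this section $\lambda$ and a variable $X$ of order $\kappa$ are fixed. The letter $B$ denotes constants that do not depend on $n$ or $x$. For a real function $r$ on $\mathbb N_0$ put $\Phi(r)=\sum q\,\varphi(|r|/q)$. The function $\varphi$ is convex and $\varphi(u)/u^2$ decreases, so $\Phi(r+r')\le2\Phi(r)+2\Phi(r')$.

**Lemma 9.** *For every $\varepsilon>0$ there is $B_\varepsilon$ such that*
$$|\varphi(u)-\varphi(v)|\le\varepsilon\varphi(u)+B_\varepsilon\varphi(|u-v|),\qquad u,v\ge-1.$$

*Proof.* The function $\varphi(u)/u^2$ is continuous and positive on $[-1,\infty)$ and asymptotic to $(\ln u)/u$. Hence there is $\delta\in(0,1)$ such that the first term suffices when $|u-v|\le\delta|u|$. Otherwise $|u|,|v|\le2|u-v|/\delta$. Since $\varphi(u)\le3\varphi(|u|)$, both $\varphi(u)$ and $\varphi(v)$ are then at most $12\delta^{-2}\varphi(|u-v|)$. ∎

Let $Y=\frac1n\circ X$, and let $Z\sim\mathrm{Po}(\lambda)$ be independent of $(X,Y)$. Put
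$$\nu(x)=n\Pr(Z+Y=x,\ Y>\kappa),\qquad J_n=\Phi(\nu).$$
The quantity $J_n$ measures the effect of one summand keeping more than $\kappa$ points. To leading order, this is all that the moment bound misses.

**Theorem 10.** *If $X$ has order $\kappa$, then $D_n\sim\dfrac{c^2}{2n^{2\kappa-2}}+J_n$.*

Put $\ell=\ln n/\ln\ln n$. By Stirling's formula,
$$\ln\frac1{q(x)}=\Big(\frac x\ell+o(1)\Big)\ln n\quad\text{uniformly for bounded }x/\ell.\tag{12}$$
Lower bounds on $J_n$ will come from the inequality
$$\Phi(r)\ge\sum rg-\sum(e^g-1)q,\qquad r,g\ge0,\tag{13}$$
which holds because the convex conjugate of $\varphi$ is $e^g-1-g$.

**Lemma 11.** *Let $\tau$ be regularly varying with index $-\alpha$, where $\alpha\ge2$, and suppose that $\Pr(X>x)/\tau(x)\to b\in[0,\infty)$. Then*
$$J_n=\Big(\frac b{(\alpha-1)^\alpha}+o(1)\Big)\,n\ln n\;\tau(n\ell)+o(n^{2-2\kappa}).$$

Theorem 10 and Lemma 11 are proved in the appendix.

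*Proof of Theorem 4.* Part 1 follows from $J_n\ge0$. In part 3 we have $\alpha\ge\kappa\ge2$, and Lemma 11 applies with $b=1$.

For part 2, we must show that (3) is equivalent to $J_n=o(n^{2-2\kappa})$. Let $\tau$ be the function inside the $o$ in (3). It is regularly varying with index $1-2\kappa$, and $n\ln n\;\tau(n\ell)\sim n^{2-2\kappa}$. So (3) is sufficient, by Lemma 11 with $b=0$.

For the converse, use (13) with $g=\ln n\cdot1_{x>2\kappa\ell}$. By (12), $\sum(e^g-1)q\le n^{1-2\kappa+o(1)}$. For large $n$, Chebyshev's inequality gives $\Pr(Y>2\kappa\ell\mid X)\ge1/2$ on the event $X>4\kappa n\ell$. Hence
$$J_n\ge\tfrac12\,n\ln n\,\Pr(X>4\kappa n\ell)-o(n^{2-2\kappa}).$$
If $J_n=o(n^{2-2\kappa})$, then (3) holds along the points $x=4\kappa n\ell$. Consecutive points have ratio tending to 1 and the tail is monotone, so (3) holds. ∎

## VI. Appendix

### Proof of Lemma 6

Fix $N\ge k-1$. Write $u_j=\pi_{j,N}$, $\eta_j=\langle u_j,u_j\rangle_N$, and
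$$K_j(x,y)=\sum_{i<j}\frac{u_i(x)u_i(y)}{\eta_i}.$$
Put $\mathcal Rg(x)=xg(x-1)-\lambda g(x)$ and $\Delta f(x)=f(x+1)-f(x)$. From $xq(x)=\lambda q(x-1)$ we get $\langle\mathcal Rg,1\rangle=0$ and
$$\langle f,\mathcal Rg\rangle_N=\lambda\langle\Delta f,g\rangle_N-\lambda q(N)f(N+1)g(N).\tag{14}$$

Let $1\le j\le k$ and $b_j=\lambda q(N)u_{j-1}(N)>0$. Use (14) with $g=u_{j-1}$, first for all $f$ of degree less than $j$ and then for $f=u_j$. This gives
$$u_j=\mathcal Ru_{j-1}+b_jK_j(N+1,\cdot),\qquad\eta_j=j\lambda\eta_{j-1}-b_ju_j(N+1).\tag{15}$$
So $\sigma_j=b_ju_j(N+1)/(j\lambda\eta_{j-1})$ lies in $[0,1]$, and
$$\frac{\eta_j}{H_j}=\eta_0\prod_{i=1}^j(1-\sigma_i),\qquad\eta_0\le1.\tag{16}$$
In particular $\sigma_kH\le T_N$.

Put $U_j=\langle K_j(N+1,\cdot),1\rangle$, where the inner product is not truncated. Then $U_1=1/\eta_0$, and (15) gives $\langle u_j,1\rangle=b_jU_j$. For $j<k$ it follows that
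$$U_{j+1}=U_j\Big(1+\frac{b_ju_j(N+1)}{\eta_j}\Big)=U_j\,\frac{j\lambda\eta_{j-1}}{\eta_j}.$$
The product telescopes, and we obtain the exact formula
$$m_N=b_kH_{k-1}/\eta_{k-1}.\tag{17}$$
Thus $m_Np_N(N+1)=\sigma_kH\le T_N$, which is the first inequality in (6).

Next put $e_j=q(N)u_j(N)^2/\eta_j$ for $j<k$, and $r_j=1-\sum_{i<j}e_i=1-q(N)K_j(N,N)$. Use (14) with $f=u_j$ and $g=K_{j-1}(N,\cdot)$. The left side vanishes, and $\langle\Delta u_j,g\rangle_N=\Delta u_j(N)-ju_{j-1}(N)$. Hence
$$r_{j-1}u_j(N+1)=u_j(N)+ju_{j-1}(N)\ge ju_{j-1}(N).$$
This says that $r_{j-1}\sigma_j\ge e_{j-1}$. Therefore $r_j\ge(1-\sigma_j)r_{j-1}$, and $r_k\ge h_N/H$ by (16).

We also get $e_{k-1}\le\sigma_k$. Since $h_N/H\le\eta_{k-1}/H_{k-1}$ by (16), formula (17) gives
$$m_N^2h_N=\lambda^2q(N)e_{k-1}\frac{H_{k-1}^2h_N}{\eta_{k-1}}\le\frac\lambda kq(N)\sigma_kH^2\le\frac\lambda kq(N)HT_N.$$

Finally let $N\ge k$. Testing against polynomials of degree less than $k$ shows that
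$$p_N=p_{N-1}-q(N)p_{N-1}(N)K_k(N,\cdot).$$
Evaluation at $N$ gives the first equation in (7), with $\rho_N=r_k$. The second follows from $h_N=\langle p_N,p_{N-1}\rangle_N$ and $h_{N-1}=\langle p_N,p_{N-1}\rangle_{N-1}$. ∎

### Proof of Theorem 10

Put $w(x)=(x+1)\ln(x+e)$ and $\Vert r\Vert_w=\sum w|r|$. Since $w(x+y)\le w(x)w(y)$, this norm is submultiplicative under convolution. Both $\ln(1/q)$ and $\ln(1+1/q)$ are comparable to $w$. In particular $\Phi(r)\le B\Vert r\Vert_w$ when $\Vert r\Vert_w\le1$.

We write $r=\mathcal O(s)$ if $|r(x)|\le B^{x+1}s/\sqrt{x!}$ for all $x$. This implies $\Vert r\Vert_w=O(s)$, and we have $\mathcal O(s)*\mathcal O(s')=\mathcal O(ss')$.

Put $d=n^{2-2\kappa}+J_n$, and call a sequence $r$ *negligible* if $\Phi(r)=o(d)$. Finite sums of negligible sequences are negligible.

**Step 1: one summand.** Let $\xi=n(P_Y-\mathrm{Po}(\lambda/n))$, where $P_Y$ is the distribution of $Y$. Its factorial moments of order below $\kappa$ vanish, and that of order $\kappa$ is $c\sqrt{H_\kappa}\,n^{1-\kappa}$. Write $\xi=\zeta+\theta-\theta'$, where
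$$\zeta=\xi1_{y\le\kappa},\qquad\theta=nP_Y1_{y>\kappa},\qquad\theta'=n\mathrm{Po}(\lambda/n)1_{y>\kappa}=\mathcal O(n^{-\kappa}).$$
Then $\nu=q*\theta$. By dominated convergence,
$$\sum y^{\underline\kappa}\,\theta(y)=n^{1-\kappa}\,\mathrm E\big[X^{\underline\kappa}\big(1-(1-1/n)^{X-\kappa}\big)\big]=o(n^{1-\kappa}).$$
Since $\kappa\ge2$, this gives $\Vert\nu\Vert_w=o(n^{1-\kappa})$. Hence $n^{2-2\kappa}\le d\le B/n$.

It also shows that the factorial moments $\mu_0,\dots,\mu_\kappa$ of $\zeta$ agree with those of $\xi$ up to $o(n^{1-\kappa})$. We have $\zeta=\sum_j\mu_j(\delta_1-\delta_0)^{*j}/j!$, and therefore $q*\zeta=q\sum_j\mu_jC_j/\sqrt{H_j}$. So $\zeta=\mathcal O(n^{1-\kappa})$, and $q*\zeta-cn^{1-\kappa}C_\kappa q$ is negligible.

**Step 2: a criterion.** Every $r=\mathcal O(\sqrt{d/n})$ is negligible. To see this, put $x_0=\ln n/\sqrt{\ln\ln n}$. Then $\sum_{x\le x_0}r^2/q\le n^{-1+o(1)}d$, while $\Vert r1_{x>x_0}\Vert_w$ tends to zero faster than any power of $n$.

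**Step 3: splitting $\xi$.** Let $u=\nu/q$ and $\mathcal S=\{x:u^2q>3d\}$. On $\mathcal S$ we have $u>1$, since otherwise $q\varphi(u)\ge qu^2/3>J_n$. Consequently, on $\mathcal S$,
$$u\le3\varphi(u),\qquad u\ln u\le4\varphi(u),\qquad\ln(1/q)\le2\ln u+\ln(1/d).$$
It follows that $\Vert\nu1_{\mathcal S}\Vert_w=O(d\ln n)$. Off $\mathcal S$ we have $\nu\le\sqrt{3dq}$. Since $\theta\le e^\lambda\nu$, we obtain
$$\xi=\xi'+\xi'',\qquad\xi'=\mathcal O(\sqrt d),\qquad\Vert\xi''\Vert_w=O(d\ln n),$$
with $\xi''=\theta1_{\mathcal S}$. In particular $\Vert\xi\Vert_w=O(\sqrt d)$.

**Step 4: the sum.** The distribution of $S_n$ is
$$P_n=\sum_{j=0}^n\binom njn^{-j}\,\xi^{*j}*\mathrm{Po}(\lambda-j\lambda/n).$$
The Poisson factors are uniformly $\mathcal O(1)$, so the terms with $j\ge3$ have total norm $O(d^{3/2})$. The term $j=2$ is $\mathcal O(d)$ plus a function of norm $O(d^{3/2}\ln n)$. Since $\mathrm{Po}(\lambda-\lambda/n)-q=\mathcal O(1/n)$, the term $j=1$ differs from $q*\xi$ by $\mathcal O(\sqrt d/n)$ plus a function of norm $O(d\ln n/n)$.

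By Step 2 and $d\le B/n$, all these errors are negligible, and so is $q*\theta'$. Hence
$$P_n-q-cn^{1-\kappa}C_\kappa q-\nu$$
is negligible.

**Step 5: separating the two terms.** Let $M\to\infty$ so slowly that $\sum_{x\le M}\nu^2/q=o(n^{2-2\kappa})$ and $n^{1-\kappa}\max_{x\le M}|C_\kappa|\to0$. Put
$$r=cn^{1-\kappa}C_\kappa q\,1_{x\le M}+\nu1_{x>M}.$$
For large $n$ we have $r\ge-q$. Since $\sum_{x>M}C_\kappa^2q\to0$, the difference $P_n-q-r$ is negligible. As $\varphi(u)\sim u^2/2$ at zero,
$$\sum q\,\varphi(r/q)=\frac{c^2}{2n^{2\kappa-2}}+J_n+o(d).$$
By Lemma 9, $D_n$ differs from this sum by $o(d)$. The theorem follows because $c\ne0$. ∎

### Proof of Lemma 11

Fix an integer $m>\max(\alpha,\kappa)$ and put $\nu'(x)=n\Pr(Z+Y=x,\ Y\ge m)$. The function $(\nu-\nu')/q$ is a polynomial of degree less than $m$ with coefficients $o(n^{1-\kappa})$. So $\Phi(\nu-\nu')=o(n^{2-2\kappa})$. By Lemma 9 it is enough to prove
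$$\Phi(\nu')/t_n\to b(\alpha-1)^{-\alpha},\qquad\text{where }t_n=n\ln n\;\tau(n\ell)=n^{1-\alpha+o(1)}.$$

Put $V=X/(n\ell)$ and $A_n=n\mathrm E[\min(X/n,1)^m]$. Karamata's theorem and Potter's bounds [13, Sec. 1.5] give $A_n=O(n\tau(n))=O(\ell^{\alpha+1}t_n)$. They also give, for fixed $v>0$,
$$\frac{\mathrm E[(V-v)_+]}{\tau(n\ell)}\to\frac{bv^{1-\alpha}}{\alpha-1},\qquad\frac{\mathrm E[V^{3/2};V>v]}{\tau(n\ell)}\to\frac{b\alpha v^{3/2-\alpha}}{\alpha-3/2}.\tag{18}$$

Fix $\beta>0$ and $\delta=\beta/30$, and define
$$F(x)=\ln\Big(1+\frac{n^{-\beta}}{q(x)}\Big),\qquad f=\frac{\mathrm E[F(Z+Y)1_{Y\ge m}\mid X]}{\ln n}.$$
We estimate $f$ for large $n$.

**Case $V\le\delta$.** For $x\le\beta\ell/2$ we have $F(x)\le n^{-\beta/3}$ by (12). For all $x$ we have $F(x)\le Be^x$. Hence $F(x)\le Be^{2x-\beta\ell/2}$. For $y\ge m$,
$$\Pr(Y=y\mid X)\le\frac{(X/n)^y}{y!}\le\min(X/n,1)^m\,\frac{(\delta\ell)^y}{y!}.$$
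Since $e^2\delta\le\beta/4$, we get $f\le Be^{-\beta\ell/4}\min(X/n,1)^m$. So $n\ln n\,\mathrm E[f;V\le\delta]=o(t_n)$.

**Case $V>\delta$.** Put $W=(Z+Y)/\ell$. Then
$$\frac{F(Z+Y)}{\ln n}\le B(1+W^{3/2}),\qquad\mathrm E[(W-V)^2\mid X]\le\frac{B(1+V)}\ell.$$
This gives $f\le BV^{3/2}$. Moreover $\Pr(Y<m\mid X)\to0$ uniformly. By (12) and uniform integrability, $f-(V-\beta)_+\to0$ uniformly for $\delta<V\le v$, for every fixed $v$.

Combining the two cases with (18) and letting $v\to\infty$, we obtain
$$\sum\nu'F=n\ln n\,\mathrm E[f;V>\delta]+o(t_n)=\Big(\frac{b\beta^{1-\alpha}}{\alpha-1}+o(1)\Big)t_n.\tag{19}$$

If $\beta<\alpha-1$, then $\nu'(x)\le n\Pr(Y\ge m)\le A_n\le n^{-\beta}$ for large $n$. Hence
$$\Phi(\nu')\le\sum\nu'\ln(1+\nu'/q)\le\sum\nu'F.$$

If $\beta>\alpha-1$, use (13) with $g(x)=(F(x)-x)_+$. Then $\sum(e^g-1)q\le2n^{-\beta}=o(t_n)$. Restricting to the event $V>\delta$ gives
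$$\Phi(\nu')\ge n\ln n\,\mathrm E[f;V>\delta]-n\mathrm E[\lambda+\ell V;V>\delta]-o(t_n).$$
The middle term is $O(n\ell\,\tau(n\ell))=o(t_n)$.

So (19) bounds $\Phi(\nu')$ from above for $\beta<\alpha-1$ and from below for $\beta>\alpha-1$. Letting $\beta\to\alpha-1$ completes the proof. ∎
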